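\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\err}{\mathrm{err}^*}
\newcommand{\lift}{\textsc{Lift}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\std}{std}
\DeclareMathOperator*{\avg}{avg}

\title{Optimal Exploration is harder than Thompson Sampling\\ at finite budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a pure exploration linear bandit, a learner takes noisy measurements of an unknown $\theta\in\R^d$ and must then name the best arm. Li, Jamieson and Jain showed that the two primitives of Thompson Sampling, a posterior sampler and an argmax oracle, suffice for the optimal asymptotic rate of posterior convergence. We show that this result has no finite-budget counterpart, even an approximate one. In our instances the prior is standard Gaussian, a measurement is one coordinate plus Gaussian noise, and the arms are the paths of an acyclic graph, so both primitives take linear time. Assuming the randomized exponential time hypothesis, no polynomial-time algorithm finds the best arm with probability $1\%$ whenever the best adaptive policy finds it with probability $99\%$, even if the algorithm takes $d^{1/(\log\log d)^{C}}$ times as many measurements. If NP has no randomized quasi-polynomial algorithms, the same holds with the factor $2^{\log^{1-\gamma}d}$ for every $\gamma>0$. These gaps also occur with only two arms when the Gaussian prior is truncated to a convex set.
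\end{abstract}

\section{Introduction}

The learner in a pure exploration linear bandit probes an unknown vector $\theta$ through noisy linear measurements, and then has to name the arm of largest value in a set $\mc Z$ \cite{soare,fiez}. Often $\mc Z$ is far too large to list, as when it consists of the paths in a graph. Thompson Sampling copes well with such sets, since it only draws from a posterior and maximizes a linear function over $\mc Z$. Li, Jamieson and Jain \cite{li} asked whether optimal exploration needs anything more. Their algorithm PEPS uses a truncated normal sampler and an argmax oracle, and its posterior error probability decays with the best possible exponent. Kone, Jourdan and Kaufmann \cite{kone} added an asymptotically optimal stopping rule based on sampling. For combinatorial semi-bandits, Tzeng et al.\ \cite{tzeng} attained asymptotic optimality in polynomial time. Together these results suggest that exploring well costs no more computation than optimizing.

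These optimality results fix the instance and send the budget, or the confidence, to its limit. An experimenter usually has a prior, a finite budget, and a need for ordinary confidence. The natural benchmark is then the best adaptive policy for that prior and budget. One does not expect to compute this policy exactly. One might well expect to match it with a constant factor, or a factor $\mathrm{polylog}(d)$, more measurements.

We therefore study the following question: \emph{if posterior sampling and linear optimization are both easy, can an efficient algorithm explore almost as well as the best policy at a finite budget?} We prove that it cannot, under standard complexity assumptions. The loss is an almost polynomial factor in the dimension. It is incurred by every polynomial-time algorithm, including those that see a full description of $\mc Z$.

The instances have none of the usual sources of difficulty. The prior is known and has independent Gaussian coordinates. The measurement vectors are orthonormal, and the noise can be taken as large as any polynomial in $d$. Success is averaged over the prior, and a success probability of $1\%$ is enough. The difficulty lies in deciding which coordinates to look at first.

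\subsection{Problem Setting and Notation}

Nature draws $\theta\sim\mc N(0,I_d)$. The measurement set is $\mc X=\{e_1,\dots,e_d\}$, and measuring $e_i$ returns $\theta_i$ plus independent $\mc N(0,\sigma^2)$ noise, where $\sigma^2\ge1$ is an integer. An arm is an affine function of $\theta$, or equivalently a vector in $\R^{d+1}$ whose last entry multiplies a known intercept.

A \emph{path instance} is a directed acyclic graph with a source and a sink. Each edge has a weight $\beta\theta_i+\beta'$, for a given coordinate $i$ and given rationals $\beta\ge0$ and $\beta'$. Several edges may use the same coordinate. The set $\mc Z$ consists of the total weights of the source--sink paths. The best arm $z_*$ is almost surely unique, and computing it from $\theta$ is a longest path problem in an acyclic graph.

\textbf{Goal:} Let $\err(T)$ be the infimum of $\P(\hat z\ne z_*)$ over all adaptive policies that take at most $T$ measurements, with no limit on computation. We ask how many measurements an efficient algorithm needs in order to compete with it.

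\begin{definition}
An algorithm has \emph{overhead} $g(d)$ if the following holds. Given any path instance and any $T$ with $\err(T)\le0.01$, it takes at most $g(d)T$ measurements, runs in time polynomial in $T$ and the size of the instance, and returns $z_*$ with probability at least $0.01$.
\end{definition}

Overhead $d$ is easy to attain. Measuring every coordinate $T$ times gives enough data to simulate any policy with budget $T$. The best arm of one posterior draw is then correct with probability at least $0.99^2$.

\paragraph{Notation.} Logarithms are natural, and $\|Y\|_q=(\E|Y|^q)^{1/q}$ for a real random variable $Y$. We write $\std(Y)=(Y-\E Y)/\sqrt{\Var Y}$, and $\avg$ for a uniform average. An \emph{experiment} is a randomized adaptive procedure that takes a bounded number of measurements. We write $\Pi$ for its transcript, including its random seed, and $\tau$ for the number of measurements it takes. A hat on a function of $\theta$ denotes its posterior mean, $\hat Y=\E[Y\mid\Pi]$.

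\section{Motivating Our Approach}

The value of the best arm is a convex function of $\theta$. We will build a convex function that can be estimated from few measurements by a learner who knows the solution of an NP-hard problem, and that needs many measurements when no solution exists. There are two obstacles. A convex function of Gaussian variables cannot imitate a Boolean variable. Also, the coordinates are independent, so no set of measurements is a substitute for a disjoint one. The following informal observations get around both.

\paragraph{Screening gives an OR.} Let $S=B^{-1/2}(H_1+\dots+H_B)$ with independent standard normal $H_a$, and suppose we want to estimate a sum of many copies of $e^{\lambda S}$. Nearly all its variance comes from the rare copies with $S\approx2\lambda$. In those copies \emph{every} $H_a$ is near $2\lambda/\sqrt B$. If $\lambda^2\gg B$, then any one $H_a$ is enough to discard almost all copies, and the few survivors can be measured in full. The $H_a$ are independent, yet for this purpose they are interchangeable.

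\paragraph{Pairs give an AND.} If $U$ and $U'$ are independent standard normals, then $U$ alone explains only about an $e^{-\rho^2}$ share of the variance of $e^{\rho(U+U')}$. So if $H_a$ is a sum of such terms, taken across two blocks of variables, the learner needs both blocks.

\paragraph{Sharing gives a hard choice.} A \emph{Label Cover} instance consists of a bipartite graph $(\mc V,\mc E)$, a set of labels, and a map $\pi_e$ from labels to labels for each edge $e=(u,v)$. A labeling $(a_v)$ satisfies $e$ if $\pi_e(a_u)=a_v$. The value $\val$ is the largest fraction of edges that a labeling satisfies. We use one block of variables for each vertex and label. The copies attached to the edge $e$ can be screened using the blocks $(u,a)$ and $(v,\pi_e(a))$, for any $a$. If $\val=1$, one block per vertex screens everything. If $\val$ is small, many blocks per vertex are needed.

\begin{theorem}[\cite{almss,raz}, in the regular form of \cite{feige}]\label{thm:lc}
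There is $\gamma_0>0$ such that, for every integer $r\ge1$, a 3CNF formula with $n$ clauses can be mapped in time $n^{O(r)}$ to a Label Cover instance on a biregular graph with at most $7^r$ labels. Its value is $1$ if the formula is satisfiable and at most $2^{-\gamma_0r}$ otherwise.
\end{theorem}

\paragraph{Recursion gives a large gap.} One such construction gains little, because it needs $e^{\Omega(B)}$ copies and saves a factor of at most $B$. However, its output is convex, increasing in its inputs, and nearly Gaussian. It can therefore serve as an input to the same construction. Most of our work goes into showing that the gaps then multiply while the approximation errors do not accumulate.

\section{Hard Instances Through Recursive Screening}\label{sec:construction}

Apply Theorem~\ref{thm:lc} with $r$ a large constant multiple of $\log\log n$. After a standard normalization (Appendix~\ref{app:notation}), the graph is regular and has $m\ge n^4$ edges. With $\ell=\log m$, the labels are $1,\dots,B-1$ for some $B\le\ell^{O(1)}$, and the value is either $1$ or at most $\ell^{-35}$. Set
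\begin{gather*}
\rho=\sqrt\ell,\qquad \lambda=\ell\sqrt B,\qquad \eta=\ell^{-4},\qquad q=\lceil20\lambda^2\rceil,\\
N=Bm^{40},\qquad M=\lceil e^{20\lambda^2}\rceil,\qquad \Gamma=|\mc V|NM^2 .
\end{gather*}
In place of $e^{\nu s}$ we use the convex, nondecreasing, piecewise linear function
\[
\psi_\nu(s)=\max\Big\{0,\ \max_{r\in\mathbb Z\cap[\nu^2,3\nu^2]}e^r(\nu s-r)\Big\}.
\]

A \emph{gadget} is a function of a finite block of coordinates of $\theta$. Different \emph{copies} of a gadget use disjoint blocks. A gadget $W$ is \emph{standard} if $\E W=0$, $\E W^2=1$ and $\E e^{|W|}\le4$. Algorithm~\ref{alg:lift} turns one standard gadget into another.

\begin{algorithm}[ht]
\caption{One level of the construction, $\lift(W)$}\label{alg:lift}
\begin{algorithmic}[1]
\REQUIRE Label Cover instance, standard gadget $W$
\STATE Let $U$ be $M^{-1/2}$ times the sum of $M$ copies of $W$
\STATE Create a \emph{shared} copy $U_{v,a,i}$ of $U$ for each vertex $v$, label $a$ and position $i\in\mathbb Z_N$
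\FOR{each \emph{test} $\alpha=(e,s,s')\in\mc E\times\mathbb Z_N\times\mathbb Z_N$, where $e=(u,v)$}
\FOR{each $i\in\mathbb Z_N$, with $a=i\bmod B$}
\STATE If $a\ne0$, let $Y_{\alpha,i}=\std\big(\psi_{\sqrt2\rho}\big((U_{u,a,i+s}+U_{v,\pi_e(a),i+s'})/\sqrt2\big)\big)$
\STATE If $a=0$, create a \emph{private} copy $U_{\alpha,i}$ of $U$ and let $Y_{\alpha,i}=\std(\psi_\rho(U_{\alpha,i}))$
\ENDFOR
\STATE Let $S_\alpha=N^{-1/2}\sum_iY_{\alpha,i}$
\ENDFOR
\STATE Let $G=\std\big(\sum_\alpha\psi_\lambda(S_\alpha)\big)$
\ENSURE $M^{-1/2}$ times the sum of $M$ copies of $G$
\end{algorithmic}
\end{algorithm}

\paragraph{Shifts and private copies.} Within one test, the $N$ terms use distinct copies of $U$ and are therefore independent. The shifts $s,s'$ defeat a learner who reads all labels at a few positions. The private copies make different tests almost uncorrelated.

\paragraph{What is preserved from level to level.} We track one property for each answer to the Label Cover instance.

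\begin{definition}
A standard gadget $W$ is \emph{$c$-easy} if for every $\epsilon\in(0,m^{-27}]$ some experiment has $\|W-\hat W\|_q\le\epsilon$ and $\|\tau\|_2\le c/\epsilon^2$. It is \emph{$c$-hard} if every experiment has $\E\hat W^2\le\eta+\E\tau/c$.
\end{definition}

\begin{lemma}[One level]\label{lem:level}
Let $n$ be large enough and let $W$ be standard. Then $\lift(W)$ is standard, and:
\begin{enumerate}
\item[(a)] if $\val=1$ and $W$ is $c$-easy, then $\lift(W)$ is $3\Gamma c$-easy;
\item[(b)] if $\val\le\ell^{-35}$ and $W$ is $c$-hard, then $\lift(W)$ is $\ell\Gamma c$-hard.
\end{enumerate}
\end{lemma}

The same $\eta$, the same $q$ and the same range of $\epsilon$ appear in the hypotheses and in the conclusions. The lemma can therefore be applied any number of times.

\subsection{Theoretical Guarantees}

Our main result is the following reduction. Asymptotic notation refers to $n\to\infty$ and is uniform in $k$ and $\sigma^2$.

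\begin{theorem}\label{thm:main}
There are a constant $C$ and a randomized reduction with the following properties. Its input is a 3CNF formula with $n$ clauses and an integer $k\in[\log^4n,n]$. In time $2^{k\log^Cn}$ it outputs a path instance of dimension $d\ge2^k$ and size polynomial in $d$, together with an integer $T\le d^2$. With probability $1-o(1)$ over the coins of the reduction, for every $\sigma^2$:
\begin{enumerate}
\item[(a)] if the formula is satisfiable, then $\err(\sigma^2T)=o(1)$;
\item[(b)] if it is not, then $\err(2^k\sigma^2T)=1-o(1)$.
\end{enumerate}
\end{theorem}

The randomized exponential time hypothesis \cite{ip} says that 3SAT on $v$ variables has no randomized algorithm running in time $2^{o(v)}$.

\begin{corollary}\label{cor:main}
Let $\sigma^2=d^p$ for any fixed integer $p\ge0$.
\begin{enumerate}
\item[(i)] Under the randomized exponential time hypothesis, no algorithm has overhead $d^{1/(\log\log d)^{C'}}$, where $C'$ is an absolute constant.
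\item[(ii)] Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}\,n})$, no algorithm has overhead $2^{\log^{1-\gamma}d}$ for any $\gamma\in(0,1)$.
\end{enumerate}
\end{corollary}

\begin{proof}[Proof sketch]
Start from a single coordinate and apply $\lift$ $k$ times. By Lemma~\ref{lem:level}, the costs of estimating the result in the two cases differ by a factor of about $(\ell/3)^k$. Form many independent groups from this gadget, and let the best value be the maximum over groups. In the satisfiable case, a policy estimates every group roughly and then measures the few contenders so precisely that it finds the exact best path. In the unsatisfiable case, no policy learns enough to tell which group wins. An algorithm with small overhead could be run on simulated data to separate the two cases. Appendices~\ref{app:level} and~\ref{app:main} contain the full proof.
\end{proof}

In Theorem~\ref{thm:main} the prior is trivial and the arm set is rich. The roles can be exchanged. The next result uses truncated normal distributions, which are the ones that PEPS samples from.

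\begin{theorem}\label{thm:two}
Theorem~\ref{thm:main} also holds for instances of the following form, with the conclusions $\err(\sigma^2T)\le0.01$ in (a) and $\err(2^k\sigma^2T)\ge0.49$ in (b). There are two arms and one additional coordinate $\theta_0$, which is not measured. The prior is $\mc N(0,I_{d+1})$ conditioned on a convex set $\Theta$ that has constant Gaussian measure and a polynomial-time membership test.
\end{theorem}

\paragraph{Remark: Asymptotic optimality.} These results do not contradict \cite{li,kone,tzeng}. On a fixed instance with a growing budget, a learner can eventually afford to estimate every coordinate, and the order in which it first looked at them stops mattering. Our results show that such guarantees cannot be strengthened to near-optimality at every budget.

\paragraph{Remark: Additive terms.} With $\sigma^2=d^p$ the budget is at least $d^p$. So the loss is not a rounding effect, and it cannot be absorbed by a number of extra measurements that is a fixed polynomial in $d$.

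\section{Related Work}

\paragraph{Pure Exploration Linear Bandits} The problem was introduced in \cite{soare} and extended to distinct measurement and arm sets in \cite{fiez}. PEPS \cite{li} combines the game of \cite{degenne} with the posterior criterion of \cite{russo}, and it is the source of our question. Katz-Samuels et al.\ \cite{katz} give an oracle-based algorithm with finite-sample guarantees in terms of a Gaussian width. Their lower bound in terms of that width concerns non-adaptive designs.

\paragraph{Bayesian Benchmarks} Error probabilities averaged over a prior are studied in \cite{jang,nguyen,huang}. For independent arms, Guha and Munagala \cite{guha} approximate the expected reward of the optimal exploration policy within a constant factor. For a finite set of hypotheses and noisy binary tests, Chen, Hassani and Krause \cite{chen} compete with the optimal policy up to factors polylogarithmic in the number of hypotheses. That number is exponential in $d$ for a discretized Gaussian prior.

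\paragraph{Computational Hardness} Kuroki et al.\ \cite{kuroki} point out that the confidence ellipsoid maximization used by linear bandit algorithms is intractable for combinatorial arm sets. This concerns a subroutine and does not bound the sample complexity of other algorithms. Optimal decision trees are hard to approximate within a logarithmic factor \cite{chak}, and Koch, Strassle and Tan \cite{koch} prove superconstant inapproximability for learning decision trees. These reductions choose the distribution of the input. Sparse regression is hard within $2^{\log^{1-\gamma}d}$ \cite{foster}, by a reduction that chooses the vectors. In Theorem~\ref{thm:main} the distribution is $\mc N(0,I_d)$ and the vectors are the standard basis. We know of no earlier lower bound on the overhead in this setting.

\paragraph{Techniques} That a weak first look can discard most candidates is the idea behind distilled sensing \cite{haupt}. That savings in query complexity multiply under composition is familiar from game trees \cite{saks}. Amplifying a gap by composing an instance with itself is a classical method, used for example in \cite{karger}. Lemma~\ref{lem:product} is a form of the direct product argument for decision trees \cite{nrs,shaltiel}. Our contribution is a composition that stays convex, works with Gaussian inputs and noisy measurements, and reproduces its own error bounds.

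\section{Conclusion}

Efficient posterior sampling and linear optimization suffice for asymptotically optimal exploration. At finite budgets, under standard assumptions, they do not bring any efficient algorithm within an almost polynomial factor of the optimal policy. We do not know whether some polynomial overhead $d^{\Omega(1)}$ is necessary. We also leave open the case in which every edge has its own independent weight, and the case in which only oracle calls are counted and other computation is free.

\appendix

\section{Notations and general description}\label{app:notation}

Throughout, $n$ is large and $C$ is an absolute constant that may change from line to line.

\begin{center}
\begin{tabular}{ll}
\toprule
$\ell,\ B,\ \rho,\ \lambda,\ q,\ 1/\eta$ & at most $\ell^{O(1)}=m^{o(1)}$\\
$e^{\rho^2}=m$, \ $N=Bm^{40}$ & polynomial in $m$\\
$A=mN^2=m^{81+o(1)}$ & the number of tests\\
$e^{\lambda^2/B}=e^{\ell^2}$ & larger than any fixed power of $m$\\
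$M=\lceil e^{20\lambda^2}\rceil$ & the number of copies in each average\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Normalizing Label Cover.} Suppose the two sides have $n_1$ and $n_2$ vertices. Replace each vertex on the first side by $n_2$ clones, each vertex on the second side by $n_1$ clones, and each edge by all edges between the corresponding clones. The new graph is regular. Choosing a random clone of each vertex shows that the value is unchanged. Then take disjoint copies until $m\ge n^4$. We have $\log n\le\ell\le\log^2n$, so a large enough constant in $r=\Theta(\log\log n)$ gives $2^{-\gamma_0r}\le\ell^{-35}$, with $B=7^r+1\le\ell^{O(1)}$.

\paragraph{Facts about experiments.} The likelihood of a transcript factors over coordinates. This has three consequences.
\begin{itemize}
\item[(F1)] Gadgets on disjoint blocks are independent given $\Pi$. The posterior of a block depends only on the list of measurements and outcomes in that block.
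\item[(F2)] An experiment on many blocks induces an experiment on each one, in which everything outside the block is part of the seed. So a bound that holds for all experiments on a block applies, with $\tau$ counting only the measurements in that block.
\item[(F3)] If $Y,Y'$ are centered gadgets on disjoint blocks, then $\E[\hat Y\hat Y']=\E[YY']=0$.
\end{itemize}

Call a variable $S$ \emph{nearly normal} if
\[
\big|\log\E e^{\mu S}-\tfrac12\mu^2\Var S\big|\le C/m^2\qquad\text{for all }|\mu|\le m .
\]
The \emph{tilt by $\mu S$} is the measure with density $e^{\mu S}/\E e^{\mu S}$ with respect to the joint law of $\theta$ and all other randomness.

Appendix~\ref{app:level} proves Lemma~\ref{lem:level}. Appendix~\ref{app:main} proves Theorem~\ref{thm:main} and Corollary~\ref{cor:main}, and Appendix~\ref{app:two} proves Theorem~\ref{thm:two}. The technical lemmas and the classical inequalities that they use are in Appendix~\ref{app:tech}.

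\section{Proof of Lemma~\ref{lem:level}}\label{app:level}

\subsection{The output is standard}

By Lemma~\ref{lem:mgf}, $U$ and $(U+U')/\sqrt2$ are nearly normal, where $U'$ is another copy. Lemma~\ref{lem:link} then shows that $Y_{\alpha,i}$ is a $\sqrt{40\ell}\,m^4$-Lipschitz function of the argument of its $\psi$, with value $o(1)$ at zero. Hence
\begin{equation}\label{eq:Y}
Y_{\alpha,i}\text{ is $m^5$-Lipschitz in each copy of $U$,}\qquad \E e^{|Y_{\alpha,i}|/m^5}\le4 .
\end{equation}
By Lemma~\ref{lem:mgf} with $b=m^5$, the sum $S_\alpha$ and all its partial sums are nearly normal.

Write $\Psi_\alpha=\psi_\lambda(S_\alpha)$. These are nondecreasing functions of the independent copies of $U$. Harris' inequality and Lemma~\ref{lem:link} give
\begin{equation}\label{eq:var}
\Var\sum_\alpha\Psi_\alpha\ge Ae^{2\lambda^2}/20 .
\end{equation}
Since $\Psi_\alpha\le\lambda e^{3\lambda^2}|S_\alpha|$, we get $|G|e^{-3\lambda^2}\le o(1)(1+\avg_\alpha|S_\alpha|)$. By Jensen's inequality, Lemma~\ref{lem:mgf} applies to the copies of $G$ with $b=e^{3\lambda^2}$. Thus $W'=\lift(W)$ is nearly normal with mean $0$ and variance $1$, and $\E e^{|W'|}\le2e^{1/2}+o(1)\le4$.

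\subsection{Guarantee in the satisfiable case}\label{app:easy}

Let $(a_v)$ satisfy all edges and let $W$ be $c$-easy. To \emph{read} a copy of $U$ at accuracy $\epsilon\le m^{-27}$ is to run the corresponding experiment independently on each of its $M$ copies of $W$, ignoring earlier data. The cost has $L^2$ norm at most $Mc/\epsilon^2$. By Rosenthal's inequality, the error has $L^q$ norm at most $Cq\epsilon$. Substitute these estimates for the copies of $U$. By \eqref{eq:Y} and the triangle inequality,
\begin{equation}\label{eq:read}
\text{reading the inputs of any partial sum of $S_\alpha$ estimates it with $L^q$ error at most $m^{26}\epsilon$.}
\end{equation}

Fix $\epsilon\le m^{-27}$ and let $\tau_0=|\mc V|NMc/\epsilon^2$. We estimate $G$ in two stages.

\paragraph{Screening.} The first stage has cost at most $\tau_0$ in $L^2$. It keeps each test $\alpha$ on an event $\mc K_\alpha$ such that
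\begin{equation}\label{eq:screen}
\P(\mc K_\alpha)\le3e^{-\ell^2/8},\qquad
\|\Psi_\alpha\one_{\mc K_\alpha^c}\|_2\le m^{-50}e^{\lambda^2}\epsilon,\qquad
\|\Psi_\alpha\one_{\mc K_\alpha^c}\|_q\le m^{70}e^{3\lambda^2}\epsilon .
\end{equation}

\emph{Case 1: $\epsilon>m^{-68}$.} Read only the $|\mc V|N$ copies $U_{v,a_v,i}$, at accuracy $\epsilon$. For a test on the edge $e=(u,v)$, let $R$ be the part of $S_\alpha$ with $i\equiv a_u\pmod B$. It has variance $1/B$ and is independent of $S_\alpha-R$. All its inputs have been read, because $\pi_e(a_u)=a_v$. So we have an estimate $\tilde R$ with $\|\tilde R-R\|_q\le1/m$. Keep the test if $\tilde R>\lambda/B$.

The event $\mc B=\{|\tilde R-R|>\lambda/(2B)\}$ has probability at most $e^{-q}$. A Chernoff bound gives $\P(R>\lambda/(2B))\le2e^{-\ell^2/8}$, and the first inequality in \eqref{eq:screen} follows. If the test is dropped and $\mc B$ does not occur, then $R\le3\lambda/(2B)$. Therefore
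\begin{align*}
\E[\Psi_\alpha^2\one_{\mc K_\alpha^c}]
&\le\E\exp\Big(2\lambda S_\alpha-\frac\lambda2\Big(R-\frac{3\lambda}{2B}\Big)\Big)+\big(\E e^{4\lambda S_\alpha}\big)^{1/2}\P(\mc B)^{1/2}\\
&\le2e^{2\lambda^2-\ell^2/8}+2e^{4\lambda^2-q/2}.
\end{align*}
Since $\epsilon>m^{-68}$, this gives the second inequality. The third follows from $\|\Psi_\alpha\|_q\le\lambda e^{3\lambda^2}\|S_\alpha\|_q\le Cq\lambda e^{3\lambda^2}$.

\emph{Case 2: $\epsilon\le m^{-68}$.} There are at most $m^{82}|\mc V|N$ copies of $U$ in $G$. Read all of them at accuracy $m^{41}\epsilon$. This gives an estimate $\tilde S_\alpha$ whose error $D$ has $\|D\|_q\le m^{67}\epsilon\le1/m$. Keep the test if $\tilde S_\alpha>\lambda-1$. Then $\P(\mc K_\alpha)\le2e^{-(\lambda-2)^2/2}+m^{-q}$. Since $\psi_\lambda$ vanishes on $(-\infty,\lambda]$,
\[
\Psi_\alpha\one_{\mc K_\alpha^c}\le\lambda e^{3\lambda^2}|D|\one\{|D|>1\},\qquad
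\big\|D\one\{|D|>1\}\big\|_2\le\|D\|_q^{q/2}\le m^{68-q/2}\epsilon .
\]
All of \eqref{eq:screen} follows.

\paragraph{Refinement.} For each kept test, read its at most $2N$ inputs again, at accuracy $m^{-80}\epsilon$. For the analysis, define this reading for every test. It has cost $\tau_\alpha$ with $\|\tau_\alpha\|_2\le m^{160}\tau_0$. It gives an estimate $\bar S_\alpha$ whose error $D$ has $\|D\|_q\le m^{-54}\epsilon$. The slope bounds in Lemma~\ref{lem:link} yield
\[
|\psi_\lambda(\bar S_\alpha)-\Psi_\alpha|\le\lambda e^{\lambda S_\alpha+1}|D|+\lambda e^{3\lambda^2}|D|\one\{\lambda|D|>1\}.
\]
For the first term, apply H\"older's inequality with $\|e^{\lambda S_\alpha}\|_{2q/(q-2)}\le3e^{\lambda^2}$. For the second, use $\|D\one\{\lambda|D|>1\}\|_2\le\|D\|_q(\lambda\|D\|_q)^{q/2-1}$. It follows that the left side has $L^2$ norm at most $m^{-50}e^{\lambda^2}\epsilon$. By the Lipschitz bound, its $L^q$ norm is at most $e^{3\lambda^2}\epsilon$.

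\paragraph{Combining the stages.} Let $\tilde G$ be obtained from $G$ by replacing each $\Psi_\alpha$ with $\psi_\lambda(\bar S_\alpha)\one_{\mc K_\alpha}$. By \eqref{eq:var}, the bound $\sqrt{20A}\le m^{41}$ and the triangle inequality,
\[
\|\tilde G-G\|_2\le\epsilon/m,\qquad\|\tilde G-G\|_q\le e^{3\lambda^2}\epsilon .
\]
The posterior mean $\hat G$ satisfies the same bounds up to a factor $2$, since conditional expectation is a contraction. By Cauchy--Schwarz, the total cost satisfies
\[
\E\tau\le\tau_0+\sum_\alpha\|\tau_\alpha\|_2\,\P(\mc K_\alpha)^{1/2}\le2\tau_0,\qquad\|\tau\|_2\le m^{O(1)}\tau_0 .
\]
Run this experiment independently on the $M$ copies of $G$. Rosenthal's inequality gives
\[
\|W'-\hat W'\|_q\le Cq\big(\epsilon/m+M^{1/q-1/2}e^{3\lambda^2}\epsilon\big)\le\epsilon .
\]
The cost has $L^2$ norm at most $M\E\tau+\sqrt M\|\tau\|_2\le3M\tau_0=3\Gamma c/\epsilon^2$. This proves part (a).

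\subsection{Guarantee in the unsatisfiable case}\label{app:hard}

For a copy of $U$, define its \emph{known share}
\[
\kappa(U)=e^{-2\rho^2}\,\E[e^{\rho U}\mid\Pi]^2 .
\]
The next lemma reduces the additive error from $\eta$ to $4/m$. This is what keeps errors from accumulating over the levels.

\begin{lemma}\label{lem:share}
Let $W$ be standard and $c$-hard, and put $c'=\eta^3Mc/70$. Every experiment on $U$ has $\E\kappa(U)\le4/m+\E\tau/c'$.
\end{lemma}

\begin{proof}
\emph{Step 1: one copy of $W$.} Call the copy \emph{heavy} if it receives more than $\eta c$ measurements, and let $H$ be the indicator of this event. Apply hardness to the experiment cut off at $\lfloor\eta c\rfloor$ measurements. Since $\E W^4\le96$,
\begin{equation}\label{eq:heavy}
\E\hat W^2\le2\eta+\E[W^2H]\le2\eta+\frac{\eta}{100}\E W^4+\frac{25}\eta\E H\le3\eta+\frac{25}\eta\E H .
\end{equation}
Fix $\mu\in\{\rho,2\rho\}$ and an integer $2\le p\le2\ell$. Put $h=\mu/\sqrt M$ and $\beta=25p^2h^2/(2\eta)$. Let $R$ be the sum of $p$ independent draws from the posterior of $W$. Then $\E R=0$, $\E R^2=p+p(p-1)\E\hat W^2$ and $\E e^{|R|/p}\le4$. Taylor's formula and \eqref{eq:heavy} give
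\begin{align*}
\E\Big[\E[e^{hW}\mid\Pi]^p\,e^{-\beta H}\Big]=\E e^{hR-\beta H}
&\le1+\tfrac12h^2\E R^2-\beta\E H+\ell^{C}M^{-3/2}\\
&\le1+\tfrac12ph^2+\tfrac32p^2h^2\eta+\ell^{C}M^{-3/2}.
\end{align*}

\emph{Step 2: a fixed budget on $U$.} Suppose that at most $\tau_1=\eta^3Mc/25$ measurements are taken. Then at most $\eta^2M/25$ copies are heavy, so $\beta\sum_jH_j\le p^2\mu^2\eta/2$. By (F1) and Lemma~\ref{lem:product},
\begin{equation}\label{eq:moment}
\E\big[\E[e^{\mu U}\mid\Pi]^p\big]\le\exp\big(\tfrac12p\mu^2+2p^2\mu^2\eta+o(1)\big)\le2e^{p\mu^2/2},
\end{equation}
where we used $p^2\mu^2\eta\le16/\ell$.

\emph{Step 3: a general experiment.} Let $\Pi'$ be the experiment cut off at $\lfloor\tau_1\rfloor$ measurements. The event $\mc H=\{\tau>\tau_1\}$ is determined by $\Pi'$, and outside $\mc H$ the two posteriors agree. With $L=e^{-2\rho^2}\E[e^{2\rho U}\mid\Pi']$, Jensen's inequality gives
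\[
\E\kappa(U)\le e^{-2\rho^2}\E\big[\E[e^{\rho U}\mid\Pi']^2\big]+\E[L\one_{\mc H}] .
\]
By \eqref{eq:moment}, the first term is at most $2/m$, and $\E L^p\le2$ for $p=\lceil\ell\rceil+1$. Hence
\[
\E[L\one_{\mc H}]\le e\,\P(\mc H)+e^{1-p}\E L^p\le e\,\E\tau/\tau_1+2/m . \qedhere
\]
\end{proof}

Now assume $\val\le\ell^{-35}$ and fix any experiment on $G$. Let $V_\alpha=\avg_i\hat Y_{\alpha,i}^2$.

\paragraph{One test.} The event $\mc A=\{\hat\Psi_\alpha>me^{\lambda^2/2}\}$ has probability at most $2/m$, by Markov's inequality. Let $\Q$ be the tilt by $2\lambda S_\alpha$. By Lemma~\ref{lem:tilt},
\[
\E\hat\Psi_\alpha^2\le m^2e^{\lambda^2}+2e^{2\lambda^2}\Q(\mc A)\le Ce^{2\lambda^2}\big(1/m+\E\min(1,\lambda^2V_\alpha)\big).
\]

\paragraph{Two tests.} Let $\alpha\ne\alpha'$. Given $\Pi$, the copies of $U$ are independent, so Harris' inequality gives $\hat\Psi_\alpha\hat\Psi_{\alpha'}\le\E[\Psi_\alpha\Psi_{\alpha'}\mid\Pi]$. The private parts of $S_\alpha$ and $S_{\alpha'}$ have variance $1/B$ and are independent of each other and of the shared parts. Applying Cauchy--Schwarz to the shared parts,
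\[
\E[\hat\Psi_\alpha\hat\Psi_{\alpha'}]\le\E e^{\lambda(S_\alpha+S_{\alpha'})}\le2e^{\lambda^2/B+2\lambda^2(1-1/B)}=2e^{2\lambda^2-\ell^2}.
\]
We have $Ae^{-\ell^2}\le1/m$. So the last two displays and \eqref{eq:var} give
\begin{equation}\label{eq:G}
\E\hat G^2\le C/m+C\,\E\avg_\alpha\min(1,\lambda^2V_\alpha).
\end{equation}

\paragraph{Decoding a labeling.} By Lemma~\ref{lem:link} and (F1), a term built from two copies $U,U'$ has $\hat Y^2\le20\kappa(U)\kappa(U')+40/m$. A private term has $\hat Y^2\le20\kappa(U)+40/m$. Let $\kappa_{v,a}=\avg_i\kappa(U_{v,a,i})$, and let $\kappa^0_e$ be the average of $\kappa$ over the private copies of the tests on $e$. Each residue modulo $B$ occupies a $1/B$ fraction of the positions, and $\lambda^2/B=\ell^2$. Averaging over the two shifts therefore gives, for $e=(u,v)$,
\begin{equation}\label{eq:edge}
\avg_{s,s'}\lambda^2V_{(e,s,s')}\le20\ell^2\Big(\sum_a\kappa_{u,a}\kappa_{v,\pi_e(a)}+\kappa_e^0\Big)+\frac{40\lambda^2}m .
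\end{equation}

Fix the transcript and put $g=\ell^{14}$. Call a vertex $v$ \emph{good} if $\kappa_v:=\sum_a\kappa_{v,a}\le g$. Label the vertices independently at random, so that a good vertex $v$ receives $a$ with probability at least $\kappa_{v,a}/g$. This labeling satisfies at most a $\val$ fraction of the edges in expectation. Hence
\[
\frac1m\sum_{e=(u,v):\ u,v\text{ good}}\ \sum_a\kappa_{u,a}\kappa_{v,\pi_e(a)}\le g^2\val\le\ell^{-7}.
\]
The graph is regular, so the fraction of edges with an endpoint that is not good is at most $2\avg_v\kappa_v/g$. On those edges bound $\min(1,\lambda^2V_\alpha)$ by $1$, and on the others use \eqref{eq:edge}. This gives
\[
\avg_\alpha\min(1,\lambda^2V_\alpha)\le\frac2g\avg_v\kappa_v+20\ell^{-5}+20\ell^2\avg_e\kappa_e^0+\frac{40\lambda^2}m .
\]

\paragraph{Counting measurements.} By Lemma~\ref{lem:share} and (F2),
\[
\E\avg_v\kappa_v\le\frac{4B}m+\frac{\E\tau}{|\mc V|Nc'},\qquad
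\E\avg_e\kappa_e^0\le\frac4m+\frac{B\,\E\tau}{ANc'} .
\]
Substitute these into \eqref{eq:G}, and use $A\ge\ell^2gB|\mc V|$ and $gc'=\ell^2Mc/70$. We obtain
\[
\E\hat G^2\le C\ell^{-5}+\frac{C\,\E\tau}{\ell^2|\mc V|NMc}\le\eta+\frac{\E\tau}{\ell|\mc V|NMc}.
\]
Finally, consider an experiment on $W'=M^{-1/2}\sum_jG_j$. By (F3) and (F2),
\[
\E(\hat W')^2=\avg_j\E\hat G_j^2\le\eta+\frac{\E\tau}{\ell\Gamma c}.
\]
This proves part (b). \qed

\section{Proof of the Main Theorem}\label{app:main}

\subsection{The instance}

Let $W_0$ be a single coordinate, which is a standard gadget. It is $\sigma^2q$-easy, because $\lfloor\sigma^2q/\epsilon^2\rfloor$ measurements leave a Gaussian error of variance at most $\epsilon^2/q$. It is $\sigma^2$-hard, because each measurement changes the posterior mean by a martingale increment of variance at most $1/\sigma^2$. Let $W_{j+1}=\lift(W_j)$. By Lemma~\ref{lem:level}, the gadget $W_k$ is $c_{\rm e}$-easy in the satisfiable case and $c_{\rm h}$-hard in the unsatisfiable case, where
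\[
c_{\rm e}=\sigma^2q(3\Gamma)^k,\qquad c_{\rm h}=\sigma^2(\ell\Gamma)^k .
\]
Since $k\ge\ell^2$,
\begin{equation}\label{eq:ratio}
2^k\cdot2m^{55}c_{\rm e}\le c_{\rm h}/m .
\end{equation}

Let $U$ be $M^{-1/2}$ times the sum of $M$ copies of $W_k$. Let $Y=\std(\psi_\rho(U))$, and let $S=N^{-1/2}\sum_{i=1}^NY_i$ for $N$ copies of $Y$. As before, $Y$ satisfies \eqref{eq:Y} and $S$ is nearly normal.

Write $S$ out as a formula whose operations are sums, maxima, addition of constants and multiplication by nonnegative constants, duplicating subformulas where needed. Each level multiplies the size of this formula by at most $M^3$. The same is true of its Lipschitz constant with respect to the maximum norm. So both are at most $\Lambda=M^{3(k+1)}$.

Take $J=\Lambda^{200}$ copies $S_1,\dots,S_J$, which we call \emph{groups}, and consider the formula $\max_jS_j$. Turn sums into series connections and maxima into parallel connections, and push the multiplications down to the edges. The result is a path instance whose best value is $\max_jS_j$. Its size is $O(J\Lambda)$ and its dimension satisfies $J\le d\le J\Lambda$. In particular, $2^k\le d\le2^{k\log^Cn}$. Define $T$ by
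\[
\sigma^2T=2m^{55}JNMc_{\rm e},
\]
so that $T\le J\Lambda\le d^2$.

\paragraph{Computing the constants.} The formula contains irrational numbers, and at most three means and three standard deviations per level. The reduction rounds the irrational numbers. It estimates the means and standard deviations by Monte Carlo, from the bottom up, using the approximate lower levels that it has already built. Let all of this be done to additive accuracy $\zeta$.

Changing a variable by $\delta$ in $L^2$ changes its mean and its standard deviation by at most $\delta$. We only divide by standard deviations that exceed $1$, and every variable in Algorithm~\ref{alg:lift} has $L^2$ norm at most $M$. So one level turns an $L^2$ error $\delta$ into an error of at most $M^{C}(\delta+\zeta)$. Taking $\zeta=\Lambda^{-C}$ gives a rational formula $\tilde S$ of the same shape with $\|\tilde S-S\|_2\le1/J$. All the sampled variables are $\Lambda^C$-Lipschitz functions of Gaussians. By Chebyshev's inequality, $\Lambda^{C}$ samples make every estimate accurate with probability $1-o(1)$. The reduction outputs the instance built from $\tilde S$.

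\subsection{The winning group}

Let $t$ be the larger solution of $Je^{-t^2/2}=t^3$. Then $t^2=(2+o(1))\log J$, and $t\le m^{1/7}$ because $k\le n\le m^{1/4}$. Let $\Q_j$ be the tilt by $tS_j$. For any event $\mc A\subseteq\{S_j\ge t-1/t\}$,
\begin{equation}\label{eq:change}
\P(\mc A)=\E e^{tS_j}\cdot\E_{\Q_j}[e^{-tS_j}\one_{\mc A}]\le\frac{3t^3}J\,\Q_j(\mc A).
\end{equation}

Under $\Q_j$ the terms $Y_i$ of $S_j$ remain independent. Put $h=t/\sqrt N$ and $b=m^5$. By \eqref{eq:Y}, each term has mean $h+O(h^2b^3)$, variance $1+O(hb^3)$ and third absolute moment $O(b^3)$. By Berry--Esseen, the distribution function of $S_j-t$ under $\Q_j$ is within $1/m$ of the standard normal one.

This has two consequences. First, $\Q_j(0\le S_j-t\le1/t)\ge1/(3t)$. The identity in \eqref{eq:change} then gives $\P(S_j\ge t)\ge t^2/(CJ)$, and so $\P(\max_jS_j<t)=o(1)$. Second, by \eqref{eq:change} and independence,
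\[
\P\big(\exists j\ne j':\ S_j\ge t,\ |S_j-S_{j'}|\le1/m\big)\le J^2\Big(\frac{3t^3}J\Big)^2\frac3m=o(1).
\]
Let $j_*$ maximize $S_j$. Applying Chebyshev's inequality to $\tilde S_j-S_j$ as well, we see that the event
\[
\mc G=\Big\{S_{j_*}\ge t,\quad S_{j_*}>\max_{j\ne j_*}S_j+\frac1m,\quad\max_j|\tilde S_j-S_j|\le\frac1{3m}\Big\}
\]
has probability $1-o(1)$. On $\mc G$ the best arm comes from group $j_*$. It is not a constant function, because a constant arm is at most $\E\tilde S=o(1)$.

\subsection{The satisfiable case}

Read all $JN$ copies of $U$ at accuracy $m^{-27}$, as in Appendix~\ref{app:easy}. By Markov's inequality, this takes at most $\sigma^2T/2$ measurements with probability $1-1/m$. The errors $Y_i-\hat Y_i$ are independent and centered. They have variance at most $1/100$, and they satisfy the hypothesis of Lemma~\ref{lem:mgf} with $b=2m^5$. A Chernoff bound with $\mu=\pm25t$ gives
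\[
\P(|S_j-\hat S_j|>t/4)\le4e^{-3t^2}=o(1/J).
\]
Keep the groups with $\hat S_j\ge t/2$. With probability $1-o(1)$, group $j_*$ is kept and every kept group has $S_j\ge t/4$. The expected number of groups with $S_j\ge t/4$ is at most $2Je^{-t^2/32}=J^{15/16+o(1)}$. So with probability $1-o(1)$, at most $J^{0.95}=J/\Lambda^{10}$ groups are kept.

Next, measure each coordinate of each kept group $\sigma^2\Lambda^8$ times. This takes at most $\sigma^2J/\Lambda\le\sigma^2T/2$ measurements. Write $\theta^j$ for the block of group $j$ and $\theta^j+w^j$ for its vector of sample means. We may define $w^j\sim\mc N(0,\Lambda^{-8}I)$ for all $j$, independently of $\theta$. Choose the kept group with the largest $S(\theta^j+w^j)$, and return the arm of that group which is best at $\theta^j+w^j$. If the budget runs out at any point, return an arbitrary arm.

With probability $1-o(1)$, every entry of every $w^j$ is at most $\Lambda^{-3}$ in absolute value. Each $S_j$ is then evaluated to within $\Lambda^{-2}<1/(2m)$, so on $\mc G$ we choose $j_*$.

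It remains to show that we return the right arm within this group. That arm is determined by which linear piece is active in each occurrence of $\psi$ in $\tilde S$. The argument of each occurrence is a convex function of $\theta^j$. So the arm is determined by the membership of $\theta^j$ in at most $\Lambda$ convex sets, one for each breakpoint.

Under $\Q_j$, the conditional law of $\theta^j$ on any line has a density proportional to $e^{-y^2/2+f(y)}$, where $f$ is $t\Lambda$-Lipschitz. Start at any $y$ and move in the direction of the origin by at most $1/(1+t\Lambda)$. This lowers the log-density by at most $3/2$. Hence the density is at most $5(1+t\Lambda)$. A convex set meets a line in an interval, so adding a fixed vector of length $r$ changes membership with $\Q_j$-probability at most $10(1+t\Lambda)r$. The expected length of $w^j$ is at most $\Lambda^{-7/2}$. By \eqref{eq:change},
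\[
\sum_j\P\big(S_j\ge t,\ \text{the best arms of group $j$ at $\theta^j$ and $\theta^j+w^j$ differ}\big)
\le30t^3\Lambda(1+t\Lambda)\Lambda^{-7/2}=o(1).
\]
This proves Theorem~\ref{thm:main}(a).

\subsection{The unsatisfiable case}

By \eqref{eq:ratio}, it suffices to consider a policy with at most $JNMc_{\rm h}/m$ measurements. Let $V_j$ be the average of $\hat Y_i^2$ over the terms of $S_j$. We have $\hat Y^2\le20\kappa(U)+40/m$, so Lemma~\ref{lem:share} gives
\begin{equation}\label{eq:V}
\avg_j\E V_j\le C\eta^{-3}/m .
\end{equation}
Let $I$ be the group on whose coordinates the returned arm depends, with $I=1$ if that arm is constant. If $\mc G$ holds and the policy succeeds, then $S_I\ge t$. By \eqref{eq:change} and Lemma~\ref{lem:tilt},
\[
\P(S_I\ge t)\le\frac{3t^3}J\sum_j\Q_j(I=j)\le3t^3\Big(\frac2J+\frac1m+6t^2\avg_j\E V_j\Big)=o(1).
\]
This proves Theorem~\ref{thm:main}(b). \qed

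\subsection{Proof of Corollary~\ref{cor:main}}

Suppose an algorithm has overhead $g$, and choose $k$ so that $g(d)\le2^k$ on the instances of Theorem~\ref{thm:main}. Given a formula, run the reduction. Then simulate the algorithm $1000$ times with budget parameter $\sigma^2T$, drawing a new $\theta$ each time. Abort any run that exceeds $2^k\sigma^2T$ measurements or its time bound. Accept if some run returns $z_*$, which we compute as a longest path. Polynomially many bits of $\theta$ determine $z_*$ with probability $1-o(1)$, since the arms have rational coefficients of polynomial length. This procedure decides 3SAT with bounded error in time $2^{O(k\log^Cn)}$.

For (i), take $k=\lceil n^{1/4}\rceil$. Then $\log\log d=\Omega(\log n)$, so $2^k\ge d^{1/\log^Cn}\ge d^{1/(\log\log d)^{C+1}}$. A formula on $v$ variables has $n=O(v^3)$ distinct clauses, so the running time is $2^{o(v)}$.

For (ii), take $k=\lceil(\log n)^{\max(4,C)/\gamma}\rceil$. Then $\log d\le k^{1+\gamma}$, so $2^k\ge2^{\log^{1-\gamma}d}$. The running time is $2^{\mathrm{polylog}\,n}$. \qed

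\section{Proof of Theorem~\ref{thm:two}}\label{app:two}

Use a single group, so that $M^{2k}\le d\le\Lambda\le d^2$, and define $T$ by $\sigma^2T=2m^{55}NMc_{\rm e}$. For a constant $b$ to be chosen, let
\[
\Theta=\{(\theta_0,\theta):\ \theta_0\ge\tilde S(\theta)+b\}.
\]
This set is convex. The two arms are $\theta_0$ and the constant $b/2$. We analyze policies under the untruncated prior and then condition on $\Theta$. By Berry--Esseen, $(\theta_0,\tilde S)$ converges in law to a pair $(\xi_0,\xi)$ of independent standard normals. Thus $\P(\Theta)$ tends to a positive constant, and events of probability $o(1)$ keep probability $o(1)$ after conditioning.

Condition on $\xi_0-\xi\ge b$. The sum $\xi_0+\xi$ is still $\mc N(0,2)$, while $\xi_0-\xi-b\to0$ in probability as $b\to\infty$. So we can fix $b$ such that, under this conditioning, the event $\{\xi_0>b/2\}$ has probability within $0.005$ of $1/2$ and differs from $\{\xi>-b/2\}$ with probability at most $0.005$.

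In the satisfiable case, read every copy of $U$ at accuracy $m^{-27}$. This gives $\|S-\hat S\|_2=o(1)$ and stays within the budget with probability $1-o(1)$. Return the first arm if and only if $\hat S>-b/2$. The error probability is at most $0.005+o(1)$.

In the unsatisfiable case, \eqref{eq:V} holds with $J=1$. Given $\Pi$, the $Y_i$ are independent. By (F3), the conditional mean of $S$ satisfies $\E\hat S^2=\E V_1=o(1)$. The conditional variance is $\E[\avg_iY_i^2\mid\Pi]-V_1$, which tends to $1$ in probability. Also $N^{-3/2}\sum_i\E|Y_i-\hat Y_i|^3=o(1)$. By Berry--Esseen, the conditional law of $S$ tends to $\mc N(0,1)$ in probability. So $(\theta_0,\tilde S)$ is asymptotically independent of the answer of the policy, and the success probability is at most $0.505+o(1)$. \qed

\section{Technical Lemmas}\label{app:tech}

We use three classical facts about independent real variables $D_1,\dots,D_r$.
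\begin{itemize}
\item \emph{Harris' inequality} \cite{harris}. Two square-integrable nondecreasing functions of the $D_i$ have nonnegative covariance.
\item \emph{Rosenthal's inequality}, with the constant from \cite{jsz}. If the $D_i$ are centered and identically distributed and $q\ge2$, then $\|r^{-1/2}\sum_iD_i\|_q\le Cq(\|D_1\|_2+r^{1/q-1/2}\|D_1\|_q)$.
\item \emph{Berry--Esseen.} If the $D_i$ are centered with total variance $s^2$, then the distribution function of $\sum_iD_i/s$ is within $C\sum_i\E|D_i|^3/s^3$ of the standard normal one.
\end{itemize}

\begin{lemma}\label{lem:mgf}
Let $D_1,\dots,D_r$ be independent and centered with $\E e^{|D_i|/b}\le4$, and let $S=r^{-1/2}\sum_iD_i$. For $|\mu|\le\sqrt r/(10b)$,
\[
\big|\log\E e^{\mu S}-\tfrac12\mu^2\Var S\big|\le C|\mu|^3b^3/\sqrt r .
\]
\end{lemma}
\begin{proof}
We have $\E|D_i|^p\le4p!\,b^p$. With $h=\mu/\sqrt r$, this gives $\E e^{hD_i}=1+\frac12h^2\E D_i^2+O(|h|^3b^3)$. Take logarithms and sum.
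\end{proof}

\begin{lemma}[The function $\psi_\nu$]\label{lem:link}
Let $\nu\in\{\rho,\sqrt2\rho,\lambda\}$. Then $0\le\psi_\nu(s)\le e^{\nu s}$, and $\psi_\nu(s)=0$ for $s\le\nu$. The slope of $\psi_\nu$ at $s$ is at most $\nu\min(e^{\nu s},e^{3\nu^2})$. If $S$ is nearly normal with variance $1$, then
\[
(\E\psi_\nu(S))^2\le2e^{\nu^2},\qquad\Var\psi_\nu(S)\ge e^{2\nu^2}/20 .
\]
\end{lemma}
\begin{proof}
With $y=\nu s-r$ we have $e^r(\nu s-r)=ye^{-y}e^{\nu s}\le e^{\nu s}$. This piece has slope $\nu e^r$ and is nonnegative only when $r\le\nu s$. These facts give all the upper bounds.

If $|s-2\nu|\le\nu/2$, choose $r=\lfloor\nu s\rfloor-1$. Then $y\in[1,2)$, so $\psi_\nu(s)\ge e^{\nu s}/4$. Under the tilt by $2\nu S$, a Chernoff bound shows that $|S-2\nu|>\nu/2$ has probability at most $3e^{-\nu^2/8}=o(1)$. Hence $\E\psi_\nu(S)^2\ge(1-o(1))e^{2\nu^2}/16$.
\end{proof}

\begin{lemma}[Products under adaptive measurement]\label{lem:product}
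Consider finitely many disjoint blocks. Let $f_j\ge0$ be a function of the list of measurements and outcomes in block $j$. If $\E f_j\le v_j$ for every experiment on block $j$, then $\E\prod_jf_j\le\prod_jv_j$ for every experiment.
\end{lemma}
\begin{proof}
Suppose the experiment takes at most $r$ measurements. For a list $w$ in block $j$, let $F_j(w)$ be the largest conditional expectation of $f_j$ that can be obtained by continuing from $w$ and stopping at length at most $r$. It is defined by backward induction over finitely many actions. We have $F_j\ge f_j$ and $F_j(\emptyset)\le v_j$. By (F1), a measurement in block $j$ does not increase $F_j$ in conditional expectation, and it leaves the other $F_i$ unchanged. So $\prod_jF_j$ is a supermartingale along the experiment.
\end{proof}

\begin{lemma}[A tilt is hard to detect]\label{lem:tilt}
Let $Y_1,\dots,Y_N$ be gadgets on disjoint blocks with mean $0$, variance $1$ and $\E e^{|Y_i|/m^5}\le4$. Let $S=N^{-1/2}\sum_iY_i$, and let $\Q$ be the tilt by $\mu S$, where $0\le\mu\le m$. For any experiment, put $V=\avg_i\hat Y_i^2$. Every event $\mc A$ determined by $\Pi$ satisfies
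\[
\Q(\mc A)\le2\P(\mc A)+6\,\E\min(1,\mu^2V)+1/m .
\]
\end{lemma}
\begin{proof}
Let $L_\pm=\E[e^{\pm\mu S}\mid\Pi]/\E e^{\pm\mu S}$, so that $\E L_\pm=1$ and $\Q(\mc A)=\E[L_+\one_{\mc A}]$. Put $h=\mu/\sqrt N$ and $s_i^2=\Var(Y_i\mid\Pi)$. If $Y_i'$ is an independent draw from the posterior of $Y_i$, then
\[
\E[e^{hY_i}\mid\Pi]\,\E[e^{-hY_i}\mid\Pi]=\E[\cosh(h(Y_i-Y_i'))\mid\Pi]\ge1+h^2s_i^2 .
\]
Using (F1), Lemma~\ref{lem:mgf} and $\log(1+y)\ge y-y^2/2$, we get $-\log(L_+L_-)\le\mu^2V+\Delta$, where
\[
\Delta=\mu^2\,\E\big[1-\avg_iY_i^2\,\big|\,\Pi\big]+\frac{h^4}2\sum_is_i^4+\frac C{m^2}.
\]
Since $\E s_i^4\le\E Y_i^4\le96m^{20}$ and $N\ge m^{40}$, we have $\E|\Delta|\le C/m^2$. The AM--GM inequality gives $(L_+L_-)^{1/3}\le\frac23\sqrt{L_+}+\frac13L_-$. Therefore
\[
\E\big(\sqrt{L_+}-1\big)^2=2-2\E\sqrt{L_+}\le3\,\E\big[1-(L_+L_-)^{1/3}\big]\le\E\min(3,\mu^2V)+\E|\Delta| .
\]
The claim now follows from $L_+\le2+2(\sqrt{L_+}-1)^2$.
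\end{proof}

\end{document}
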